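# Instance-Optimal Online Learning under Partial Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an online learning algorithm, *Levels And Designs Driven by Estimated Regret* ($\mathsf{LADDER}$), whose expected regret on every individual loss sequence is bounded by the difficulty of the *stochastic* problems defined by that sequence's running averages. Difficulty is measured by a finite-time Graves–Lai program, and the overhead is polylogarithmic in the horizon and the number of actions. The regret is also within a constant factor of the guarantee of any given worst-case policy. The result holds whenever loss differences can be estimated without bias, which covers linear bandits, semi-bandits, feedback graphs and globally observable partial monitoring. The proof reduces exploration to a rent-or-buy problem with many items. For linear bandits we prove a converse: the program lower bounds the local minimax regret of every stochastic algorithm. Hence an adversarial ordering of the losses costs only polylogarithmic factors, instance by instance.

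## 1 Introduction

Banerjee, Bhatt and Yu (2024) showed that, with full information, one policy can match the better of Follow the Leader ($\mathsf{FTL}$) and a minimax policy on every sequence. They asked for an analogue in bandit problems. We give one for general partial feedback, beginning with an example.

**Example 1 (Linear bandits).** A set $\mathcal A$ of $N$ actions spans $\mathbb R^d$. An adversary fixes $\theta_1,\dots,\theta_n$ in $\Theta=\{\theta:\max_a|\langle a,\theta\rangle|\le\frac12\}$. In round $t$ we choose $A_t\in\mathcal A$, lose $\langle A_t,\theta_t\rangle$, and observe this loss plus standard Gaussian noise. The *stochastic instance* $\theta$ is the constant sequence $\theta_t=\theta$.

Regret of order $\sqrt{dn}$, up to logarithms, is attainable on all sequences. On a stochastic instance the asymptotically optimal regret is $c(\theta)\log n$, where $c(\theta)$ is the cost of the cheapest experiment that identifies the best action (Graves and Lai, 1997; Lattimore and Szepesvári, 2017). This constant can be far smaller than the inverse gap, because a bad action may be informative about a nearly optimal one.

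For instance, take the actions $(1,0)$, $(0,1)$ and $(1-\eta,2\eta)$ with $\eta=n^{-1/2}$, and rewards $-\theta_t\in[0,\frac14]^2$. Suppose only that the cumulative reward vectors $S_t$ satisfy $S_{t,1}-2S_{t,2}\ge t/100$ for all $t$. If the sequence is constant, a few plays of $(0,1)$ identify the best action. In general, each action may be best in a constant fraction of the rounds, and the sequence may be $\Omega(n)$ corruptions away from every constant one. Bounds based on the smallest gap or on the corruption level then give nothing below $\sqrt n$. We obtain polylogarithmic regret on every such sequence.

We first need a reference to compete with. The regret of $\mathsf{FTL}$ will not do: it is at most one on every constant sequence, whereas every bandit policy has regret $\Omega(\sqrt n)$ on some constant sequence. We use instead the best stochastic algorithm for the running average $\bar\theta_t=\frac1t\sum_{s\le t}\theta_s$. To stop that algorithm from guessing the answer, we charge it for the instances it cannot tell apart.

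**Definition 1 (Instance optimality).** Let $R_s(\mathsf A,\theta)$ be the expected regret of policy $\mathsf A$ in $s$ rounds of the stochastic instance $\theta$, and let $\mathbb P^s_{\mathsf A,\theta}$ be the law of those rounds. The *local minimax regret* is
$$\mathcal R_t(\theta)=\inf_{\mathsf A}\sup\Big\{R_s(\mathsf A,\theta'):\ s\le t,\ \theta'\in\Theta,\ \mathrm{TV}(\mathbb P^s_{\mathsf A,\theta},\mathbb P^s_{\mathsf A,\theta'})\le\tfrac18\Big\}.$$
A policy is *instance optimal with ratio* $C_n$ if its expected regret on every sequence in $\frac12\Theta$ is at most $C_n\big(d+\max_{t\le n}\mathcal R_t(\bar\theta_t)\big)$.

### 1.1 Our Contributions

We work in a general game with $N\ge2$ actions and a known horizon $n\ge2$. The adversary fixes outcomes $y_1,\dots,y_n$. Playing $c$ against $y$ costs $\ell(c,y)$ and produces a signal $Z$ whose law depends on $(c,y)$. Losses lie in an interval of length one. Write
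$$\ell_t(a)=\ell(a,y_t),\qquad L_t=\sum_{s\le t}\ell_s,\qquad D_t(a)=L_t(a)-\min_bL_t(b).$$
We call $D_t(a)$ the *deficit* of $a$. The regret is $\mathrm{Reg}=\sum_t\ell_t(A_t)-\min_aL_n(a)$.

Identify each action with its point mass. For distributions $h,h'$ on $\mathcal A$, an *estimator* of the pair $(h,h')$ is a family of functions $(\varphi_c)_{c\in\mathcal A}$ such that
$$\textstyle\sum_c\mathbb E[\varphi_c(Z)\mid c,y]=\langle h-h',\ell(\cdot,y)\rangle\quad\text{for all }y.$$
For $P\in(0,\infty)^{\mathcal A}$, let $|P|=\sum_cP(c)$ and
$$\sigma_P(h,h')^2=\inf_\varphi\sup_y\sum_c\frac{\mathbb E[\varphi_c(Z)^2\mid c,y]}{P(c)}.\tag{1}$$
Our only assumption is that (1) is finite for all pairs of actions. For finite games this is global observability (Bartók et al., 2014). Three properties follow from the definition.

- $\sigma_P(h,h')$ is a seminorm of $h-h'$, and Cauchy–Schwarz gives $|\langle h-h',\ell(\cdot,y)\rangle|\le\sqrt{|P|}\,\sigma_P(h,h')$.
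- $\sigma_P^2$ is nonincreasing in $P$, and $\sigma_{sP}^2=\sigma_P^2/s$.
- $\sigma_P(h,h')^2$ is jointly convex and continuous in $(P,h-h')$, since $\varphi^2/P$ is jointly convex.

In Example 1, let $V(P)=\sum_cP(c)cc^\top$. The estimator $\varphi_c(Z)=P(c)(a-b)^\top V(P)^{-1}c\,Z$ gives
$$\sigma_P(a,b)^2\le2\|a-b\|^2_{V(P)^{-1}}.\tag{2}$$

**Definition 2 (Graves–Lai program).** For a vector $D\ge0$ with minimum zero and a radius $r>0$, let
$$\kappa(D,r)=\inf_p\Big\{\langle p,D\rangle+\max_{a,b}\big(r\,\sigma_p(a,b)-D(a)-D(b)\big)\Big\},\tag{3}$$
where $p$ ranges over distributions of full support. For a gap vector $\Delta$ and a horizon $s>0$, put $\mathrm{GL}_s(\Delta)=\kappa(s\Delta,\sqrt s)$.

The first term of (3) is the cost of the design $p$. The second is the uncertainty that the deficits do not absorb. Both are nonnegative, and $\kappa$ is homogeneous of degree one in $(D,r)$.

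To explain the name, let $a^*$ be optimal and let an allocation $\alpha$ satisfy $\sigma_\alpha(a,a^*)\le\Delta(a)$ for all $a$. For $s\ge|\alpha|$, the design $\alpha/s$ with its remaining mass on $a^*$ shows that $\mathrm{GL}_s(\Delta)\le\langle\alpha,\Delta\rangle$. Minimizing over $\alpha$ gives the usual Graves–Lai program, up to normalization.

**Theorem (see Theorem 1).** *Let $\mathsf{ALG}_{\mathsf{WC}}$ have worst-case expected regret at most $g(n)$. With $\Lambda=O(\log^8(Nn))$, on every sequence,*
$$\mathbb E\,\mathrm{Reg}(\mathsf{LADDER})\le14\min\Big\{1+\Lambda\max_{t\le n}\mathrm{GL}_{t/\Lambda}(D_t/t),\ g(n)\Big\}+2.$$

The constant in $\Lambda$ is universal. The averages $D_t/t$ need not converge, and nothing is assumed about the gaps in individual rounds.

**Theorem (see Theorem 2 and Corollary 1).** *For linear bandits, $\mathsf{LADDER}$ is instance optimal with ratio $O(\log^8(Nn))$.*

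### 1.2 Related work

Best-of-both-worlds algorithms combine worst-case guarantees with logarithmic regret on stochastic or corrupted stochastic inputs (Bubeck and Slivkins, 2012; Zimmert and Seldin, 2021; Dann et al., 2023; Tsuchiya et al., 2023; Zhao and Tan, 2026). The closest is that of Lee et al. (2021), which attains $c(\theta)$ times a squared logarithm for linear bandits. On stochastic inputs these algorithms have fewer logarithmic factors than ours. Their improved guarantees, however, require closeness to a model with fixed per-round gaps.

For multi-armed bandits, Seldin and Slivkins (2014) and Pogodin and Lattimore (2019) obtain polylogarithmic regret on individual sequences in which one arm keeps a linear lead. In that setting each arm is explored separately, so no experimental design has to be chosen.

Program (3) is a pairwise form of the constrained decision–estimation coefficient at one reference model (Foster et al., 2021, 2023). Wagenmaker and Foster (2023) study finite-time instance optimality for stochastic problems. Adversarial bounds in this framework take a supremum over reference models (Foster et al., 2022), and the bounds of Di Gennaro et al. (2025) for linear partial monitoring likewise depend on the game rather than the sequence. We evaluate the coefficient only at the averages that actually occur. To our knowledge, no such bound was known even for linear bandits.

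Several of our ingredients are borrowed. The final switch is that of $\mathsf{SMART}$ (Banerjee et al., 2024), and paying for a switch with negative regret goes back to Auer and Chiang (2016). Our weights come from multi-scale experts algorithms (Bubeck et al., 2017; Chen et al., 2021), with gains set aside as in Dawid et al. (2011). Optimizing designs and estimators together follows Lattimore and Szepesvári (2020). The purchasing rule adapts online mixed packing and covering (Azar et al., 2013), and Lemma 4 uses the marking argument of Fiat et al. (1991).

## 2 Instance Optimality under Partial Feedback: Achievability via $\mathsf{LADDER}$

$\mathsf{SMART}$ relies on one monotone quantity that the learner can observe. We maintain one for each action. Set
$$\lambda=16\ln(Nn),\qquad\gamma=\frac1{200\lambda},\qquad\delta=\frac1{e^\lambda-1},\qquad\psi(\xi)=\delta\big(e^{\lambda(1-\xi)}-1\big)^+.$$
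Thus $\psi(0)=1$ and $\psi$ vanishes on $[1,\infty)$. We will use that $Nne^{-\lambda}\le\gamma/8$ and that $\lambda$ exceeds both $1+\log_2n$ and $3+\ln N$.

Each action has a *level* $m(a)\in\{1,2,4,\dots\}$ and a *position* $x(a)$. Between rounds, $0\le x(a)<4m(a)$, and the weights $q(a)=\psi(x(a)/m(a))$ sum to one. Let $\mu=\min_am(a)$. Levels rise in two ways, neither of which changes $q$.

- A **promotion** applies to an action with $x(a)\ge4m(a)$. It replaces $(x,m)$ by $(x-2m,2m)$.
- A **concession** replaces $(x,m)$ by $(2x,2m)$ for every action at level $\mu$.

A *stage* is a maximal period during which $\mu$ is constant. A *tenure* of $a$ is a maximal interval of rounds within one stage during which $m(a)$ is constant. Each action also has an exploration rate $P(a)$ and a penalty weight $w(a)$. At the start of each of its tenures, these are reset to
$$P(a)=e^{-\lambda}\mu/m(a),\qquad w(a)=e^{-\lambda}\mu.$$

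---

**Algorithm 1: $\mathsf{LADDER}$**

**Input:** a policy $\mathsf{ALG}_{\mathsf{WC}}$ and a threshold $g$.

**Initialize** $m(a)=1$, $x(a)=\psi^{-1}(1/N)$, $t=1$.

**While** $t\le n$ and $\mu\le g$:

1. *Buy.* Let $v_a(P',h)=64\lambda^3\sigma_{P'}(a,h)^2/m(a)^2$. Over $P'>0$ and distributions $h$, let $(P_t,h_t)$ minimize
$$\sum_aw(a)e^{v_a(P',h)}+\sum_am(a)P'(a)\Big(\ln\frac{P'(a)}{P(a)}-1\Big).\tag{4}$$
Put $v_t(a)=v_a(P_t,h_t)$ and $w_t(a)=w(a)e^{v_t(a)}$. The *rent* of this attempt is $\rho_t=\langle w_t,v_t\rangle$.
2. *Check.* If the rents of this stage, including $\rho_t$, total more than $\gamma\mu/2$, discard the attempt, make a concession, and return to the top of the loop. Otherwise set $P\leftarrow P_t$ and $w\leftarrow w_t$.
3. *Play.* Let $B_t$ be the set of actions at level $\mu$, and let $\omega_t=P_t+(\gamma-|P_t|)\,\mathrm{Unif}(B_t)$. Draw $A_t$ from $\pi_t=(1-\gamma)q+\omega_t$ and observe $Z_t$.
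4. *Estimate.* For each $a$, take an estimator $\varphi$ of $(a,h_t)$ whose value in (1) is at most $2\sigma_{P_t}(a,h_t)^2$. Let $u_t(a)$ be $\varphi_{A_t}(Z_t)/\pi_t(A_t)$, clipped to $\pm m(a)/(4\lambda)$. Put $\beta_t(a)=2\lambda\sigma_{P_t}(a,h_t)^2/m(a)$.
5. *Update.* Set $x\leftarrow x+u_t+4\beta_t-\nu_t$, where the scalar $\nu_t$ makes the new weights sum to one. Make all possible promotions and increase $t$.

Run $\mathsf{ALG}_{\mathsf{WC}}$ afresh on any remaining rounds.

---

The minimum in (4) exists. Replacing $P'$ by $\max(P',P)$ does not increase the objective, which is continuous and coercive on $\{P'\ge P\}$. We verify in (5) below that $|P_t|\le\gamma$.

**Theorem 1 (Regret of $\mathsf{LADDER}$).** *Let $1\le g\le n$ bound the expected regret of $\mathsf{ALG}_{\mathsf{WC}}$ on all sequences of length at most $n$. Put $\Lambda=5\cdot10^9\lambda^8$ and*
$$H=\max_{t\le n}\kappa\big(D_t,\sqrt{\Lambda t}\big)=\Lambda\max_{t\le n}\mathrm{GL}_{t/\Lambda}(D_t/t).$$
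*Then, on every sequence,*
$$\mathbb E\,\mathrm{Reg}(\mathsf{LADDER})\le14\min\{H+1,\ g\}+2.$$

**Remark 1.** Any policy serves as $\mathsf{ALG}_{\mathsf{WC}}$ with $g=n$. The bound in terms of $H$ therefore needs no worst-case algorithm.

### 2.1 Illustrating the Reduction to Rent-or-Buy

A promotion sets aside part of the learner's estimated advantage over an action. If that action later catches up, the weights $q$ move to it before it takes the lead, and the learner profits. As a result, $m(a)$ stays within a constant factor of $D_t(a)+\mu$, even though deficits can fall and levels cannot. Increases in $\mu$ cost regret only when they come from concessions.

Exploration now looks like ski rental. Holding a rate $P(a)$ throughout a tenure costs about $m(a)P(a)$, however long the tenure lasts. So we *buy* exploration at price $m(a)$ and lose it when $a$ is promoted. Meanwhile we pay *rent* in estimation noise.

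Buying a new optimal design after every promotion could cost $N$ times too much. Two observations avoid this. A design that is optimal at time $e$ was also cheap at earlier times, because prices only rise. And on a short block $J$ ending at $e$, a fraction $|J|/e$ of that design suffices for every action whose level is constant on $J$. Summing over dyadic blocks gives a cheap schedule in hindsight, and rule (4) competes with it online.

### 2.2 Proofs for General Feedback

We write $m_t$ and $q_t$ for the levels and weights used in round $t$. For a tenure $I$, let $m_I$ be its level, and let $P_I$ and $w_I$ be the last values of $P_t(a)$ and $w_t(a)$ in it.

**Lemma 1 (Rent or buy).** *Consider the attempts in an initial segment of a stage, the last of which may be discarded. Let $R$ be their total rent, and restrict tenures to this segment.*

*(a) $P_t(a)$ and $w_t(a)$ never decrease within a tenure, and*
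$$\textstyle\sum_I(m_IP_I-e^{-\lambda}\mu)\le R,\qquad\sum_I(w_I-e^{-\lambda}\mu)\le R.$$

*(b) Fix an action $z$ and a number $Q_I>0$ for each tenure. Put $Q_t(a)=Q_I$ when $I$ is the tenure of $a$ containing $t$. Suppose that $\sum_Im_IQ_I\le\gamma\mu/(8\lambda)$, and that $\sum_{t\in I}v_a(Q_t,z)\le1$ for every tenure $I$ of every action $a$. Then $R<\gamma\mu/2$.*

*Proof.* Fix an attempt. The gradient of the second sum in (4) at $P_t$ is $\iota(a)=m(a)\ln(P_t(a)/P(a))$. At a minimizer, every feasible directional derivative is nonnegative.

Raising a coordinate of $P'$ raises no $v_a$, so $\iota\ge0$. Along $P'=sP_t$ we have $v_a=v_t(a)/s$, so $\langle P_t,\iota\rangle=\rho_t$. The inequality $1-1/s\le\ln s$ gives
$$m(a)\big(P_t(a)-P(a)\big)\le P_t(a)\iota(a),\qquad w_t(a)-w(a)\le w_t(a)v_t(a).$$
Summing proves (a).

For (b), differentiate in the direction of $(Q_t,z)$. Convexity of $v_a$ gives
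$$\langle Q_t-P_t,\iota\rangle+\textstyle\sum_aw_t(a)\big(v_a(Q_t,z)-v_t(a)\big)\ge0,$$
that is,
$$2\rho_t\le\langle Q_t,\iota\rangle+\textstyle\sum_aw_t(a)v_a(Q_t,z).$$
Sum over the attempts. The first term on the right telescopes within each tenure. By (a), its total is at most
$$\textstyle\sum_Im_IQ_I\ln(1+e^\lambda R/\mu)\le\frac{\gamma\mu}{8\lambda}(\lambda+R/\mu)\le\frac{\gamma\mu}8+\frac R8.$$
There are at most $Nn$ tenures, so the second term totals at most $\sum_Iw_I\le R+\gamma\mu/8$. Hence $R\le2\gamma\mu/7$. ∎

We record some consequences for rounds that are actually played, where $R\le\gamma\mu/2$. By (a), $w_I\le\mu$, so $\sum_{t\in I}v_t(a)\le\lambda$. Also $\beta_t(a)=m_t(a)v_t(a)/(32\lambda^2)$. Thus, in every stage,
$$\sum_Im_IP_I\le\gamma\mu,\qquad|P_t|\le\gamma,\qquad\sum_{t\in I}\beta_t(a)\le\frac{m_I}{32\lambda}.\tag{5}$$
At most $\lambda$ stages contain a played round, so an action has at most $\lambda$ tenures at each level. For every power of two $M$,
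$$\sum_{t:\,m_t(a)\le M}\beta_t(a)\le\frac M{16},\qquad\sum_{t:\,m_t(a)\le M}\frac{m_t(a)\beta_t(a)}\lambda\le\frac{M^2}{24\lambda}.\tag{6}$$

Let $f_t(a)=\ell_t(a)-\langle h_t,\ell_t\rangle$, and let $\mathbb E_t$ condition on everything before $A_t$ is drawn. The unclipped estimate has mean $f_t(a)$. Since $\pi_t\ge P_t$, its second moment is at most $m_t(a)\beta_t(a)/\lambda$. Clipping a number $s$ to $\pm c$ changes it by at most $s^2/(4c)$. Therefore
$$|\mathbb E_tu_t(a)-f_t(a)|\le\beta_t(a),\qquad\mathbb E_tu_t(a)^2\le m_t(a)\beta_t(a)/\lambda.\tag{7}$$

Define
$$Y_t(a)=\sum_{s\le t}\big(u_s(a)-\nu_s\big),\qquad\mathrm{Err}_t(a)=\sum_{s\le t}\big(u_s(a)-f_s(a)\big).$$
Call round $t$ *accurate* if $|\mathrm{Err}_t(a)|\le m_t(a)/2$ for all $a$. Let $\varepsilon$ be the value of $\mu$ just after the latest concession, with $\varepsilon=1$ initially. Always $\varepsilon\le\mu$.

**Lemma 2 (Levels track deficits).** *At every moment after round $t\ge0$ is completed and before another is played,*
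$$\tfrac74m(a)-6\varepsilon\le Y_t(a)\le6m(a).\tag{8}$$
*If $t<n$ and all rounds so far are accurate, then also*
$$m(a)-14\mu\le D_{t+1}(a)\le13m(a).\tag{9}$$
*With probability at least $1-1/n$, all rounds played in the loop are accurate.*

*Proof.* By the update rule,
$$Y_t(a)=x(a)+F(a)-G(a)-4\textstyle\sum_{s\le t}\beta_s(a).$$
Here $F(a)$ is the total removed from $x(a)$ by promotions, and $G(a)$ is the initial position plus the total added by concessions.

A promotion to level $M$ removes $M$, and every level above $\varepsilon$ is reached by promotion. So $2m(a)-2\varepsilon\le F(a)\le2m(a)$. A concession to level $M$ adds at most $2M$, so $0\le G(a)\le4\varepsilon$. Together with $0\le x(a)<4m(a)$ and (6), this proves (8).

The vector $Y'=Y_t-\mathrm{Err}_t$ differs from $L_t$ by a constant, so $D_t(a)=Y'(a)-\min_bY'(b)$. Accuracy and (8) give $m(a)-6\mu\le Y'(a)\le7m(a)$, and hence $-5\mu\le\min_bY'(b)\le7\mu$. It follows that $m(a)-13\mu\le D_t(a)\le12m(a)$. One round changes a deficit by at most $1\le\mu$, which proves (9).

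By (9), levels are at most $15n$ up to and including the first inaccurate round. Fix $a$ and a power of two $M\le15n$, and consider the martingale
$$\textstyle\sum_{s\le t}\big(u_s(a)-\mathbb E_su_s(a)\big)\mathbf 1\{m_s(a)\le M\}.$$
Its increments are bounded by $c=M/(2\lambda)$. By (6) and (7), its predictable variation is at most $V=M^2/(24\lambda)$. Freedman's (1975) inequality says that such a martingale ever leaves $(-s,s)$ with probability at most $2\exp(-s^2/(2V+2cs/3))$. For $s=M/4$ this equals $2e^{-3\lambda/8}$.

The accumulated bias is at most $M/16$, so a first inaccurate round forces one of these exits. A union bound gives probability at most $2N\log_2(30n)(Nn)^{-6}\le1/n$. ∎

**Lemma 3 (Concessions stop).** *If all rounds so far are accurate and $\mu\ge H+1$, the current attempt is not discarded.*

*Proof.* Consider the attempts of this stage, including the current one. Let $z$ be an action now at level $\mu$. It has had that level throughout the stage.

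For each of these rounds $t$, choose a design $p_t$ whose objective in $\kappa(D_t,\sqrt{\Lambda t})$ is at most $\mu$. By (9),
$$\langle p_t,m_t\rangle\le15\mu,\qquad\sqrt{\Lambda t}\,\sigma_{p_t}(a,z)\le D_t(a)+D_t(z)+\mu\le27m_t(a).\tag{10}$$
Let $J$ range over the dyadic blocks $((i-1)2^k,i2^k]$ contained in this segment, and let $e(J)$ be the right endpoint of $J$. Since $|J|/e(J)=1/i$, we have $\sum_J|J|/e(J)\le\lambda^2$. With $\zeta=\gamma/(240\lambda^3)$, define for each tenure $I$ of an action $a$
$$Q_I=\zeta\sum_{J:\,J\cap I\ne\emptyset}\frac{|J|}{e(J)}\,p_{e(J)}(a).$$

*Cost.* The tenures of $a$ that meet $J$ have distinct levels, none above $m_{e(J)}(a)$. These levels sum to at most $2m_{e(J)}(a)$. By (10),
$$\textstyle\sum_Im_IQ_I\le30\zeta\mu\lambda^2=\gamma\mu/(8\lambda).$$

*Noise.* Let $J$ be a block inside a tenure $I$ of $a$, and put $e=e(J)$. For $t\in J$ we have $Q_t\ge\zeta(|J|/e)p_e$ in every coordinate. Since $m_e(a)=m_I$, (10) gives
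$$\sum_{t\in J}\sigma_{Q_t}(a,z)^2\le\frac e\zeta\,\sigma_{p_e}(a,z)^2\le\frac{729\,m_I^2}{\zeta\Lambda}.$$
Each tenure is a disjoint union of at most $2\lambda$ dyadic blocks. Hence
$$\sum_{t\in I}v_a(Q_t,z)\le\frac{2\lambda\cdot64\lambda^3\cdot729}{\zeta\Lambda}\le1.$$
Lemma 1(b) now applies. ∎

**Lemma 4 (Cost of exploration).** *At every moment between rounds, the rounds played so far satisfy*
$$\textstyle\sum_t\sum_a\omega_t(a)\big(u_t(a)+\beta_t(a)-\nu_t\big)\le\mu/2.$$

*Proof.* Consider a stage with lowest level $\mu_0$. Let $\mu_1\ge\mu_0$ be the lowest level just after it ends, or at present if it has not ended. Let $z$ be an action at level $\mu_1$ at that moment.

By (8), $|Y_t(a)|\le6m(a)$ at all times. Throughout the stage, therefore,
$$-\nu_t=Y_t(z)-Y_{t-1}(z)-u_t(z)\le13\mu_1.$$
Let $I$ be a tenure of $a$ in this stage. For $t\in I$ we have $|Y_{t-1}(a)|\le6m_I$, and so $Y_t(a)\le7m_I+13\mu_1$. By (5), the sum of $u_t(a)+\beta_t(a)-\nu_t$ over any subinterval of $I$ is at most
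$$14m_I+13\mu_1\le27m_I\mu_1/\mu_0.$$
Let $U_I$ be the total upward variation of $\omega_t(a)$ on $I$, counting its initial value. Decomposing the superlevel sets of $t\mapsto\omega_t(a)$ into intervals shows that the tenure contributes at most $27U_Im_I\mu_1/\mu_0$.

It remains to bound $\sum_Im_IU_I$. By (5), the part $P_t$ of $\omega_t$ contributes at most $\gamma\mu_0$. The uniform part sits on actions at level $\mu_0$ and has initial mass at most $\gamma$. Since $B_t\subseteq B_{t-1}$, its upward variation in a later round is at most
$$\big(|P_{t-1}|-|P_t|\big)^++\gamma\big(1-|B_t|/|B_{t-1}|\big).$$
The first terms sum to at most $\sum_IP_I\le\gamma$, and the second to at most $\gamma\ln N$. Thus $\sum_Im_IU_I\le\gamma\mu_0(3+\ln N)$, and the stage contributes at most $27\gamma\lambda\mu_1$.

The values $\mu_1$ of completed stages are distinct powers of two. Including the current stage, they sum to at most $3\mu$. Finally, $81\gamma\lambda\le\frac12$. ∎

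*Proof of Theorem 1.* Put $\Psi(\xi)=\int_\xi^\infty\psi$ and $\Phi(x)=\sum_am(a)\Psi(x(a)/m(a))$. Then $\Psi$ is convex, and $0\le\Psi\le\psi$ on $[0,\infty)$.

Let $\Phi_t$ and $\Phi_t'$ be the values of $\Phi$ before and after the update of round $t$. Initially $\Phi\le1$. Promotions leave $\Phi$ unchanged, and a concession from level $\mu$ adds at most $\mu$. Hence
$$\textstyle\sum_t(\Phi_t-\Phi'_t)\le\varepsilon.\tag{11}$$

Fix a round and write $k=u_t+4\beta_t$. The convex function $\nu\mapsto\Phi(x+k-\nu)-\nu$ has derivative zero at $\nu_t$, so $\Phi'_t-\nu_t\le\Phi(x+k)$. By (5), $|k(a)|\le3m_t(a)/(8\lambda)$. Between $x(a)/m_t(a)$ and $(x(a)+k(a))/m_t(a)$ we therefore have $\Psi''\le2\lambda(q_t(a)+\delta)$ almost everywhere. Taylor's formula gives
$$\langle q_t,k\rangle\le\nu_t+\Phi_t-\Phi_t'+\lambda\sum_a\big(q_t(a)+\delta\big)\frac{k(a)^2}{m_t(a)}.$$
By (5) and (7), $\lambda\,\mathbb E_tk(a)^2/m_t(a)\le3\beta_t(a)$ and $f_t(a)\le\mathbb E_tk(a)-3\beta_t(a)$. The terms $3\langle q_t,\beta_t\rangle$ cancel, leaving
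$$\langle q_t,f_t\rangle\le\mathbb E_t[\nu_t+\Phi_t-\Phi_t']+3\delta|\beta_t|.$$

Let $j$ minimize $L_n$. The conditional regret against $j$ in round $t$ is $\langle\pi_t,f_t\rangle-f_t(j)$. By (7) and $|\omega_t|=\gamma$, it is at most the conditional expectation of
$$(1-\gamma)(\Phi_t-\Phi_t')+\langle\omega_t,u_t+\beta_t-\nu_t\rangle-\big(u_t(j)-\beta_t(j)-\nu_t\big)+3\delta|\beta_t|.\tag{12}$$

Stop when the loop ends or just after the first inaccurate round, whichever comes first. Let $\tau$ be the number of rounds played, and let $m,\mu,\varepsilon$ take their values at that moment. The event $\{t\le\tau\}$ is determined before $A_t$ is drawn, so we may sum (12) over $t\le\tau$ and take expectations. The four sums are bounded as follows.

- The first is at most $\varepsilon$, by (11).
- The second is at most $\mu/2$, by Lemma 4.
- The third is at most $6\varepsilon-\frac32m(j)$, by (6) and (8).
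- The fourth is at most $1$, by (6), since the levels used are at most $15n$.

As $m(j)\ge\mu$, the expected regret through round $\tau$ is at most $\mathbb E[7\varepsilon-\mu]+1$.

If we stopped at an inaccurate round, the remaining rounds cost at most $n$. By Lemma 2, this contributes at most $1$ in expectation. Otherwise, rounds remain only if $\mu>g$, and $\mathsf{ALG}_{\mathsf{WC}}$ then has conditional expected regret at most $g<\mu$ on them. Hence $\mathbb E\,\mathrm{Reg}\le7\,\mathbb E\varepsilon+2$.

Every concession before stopping was made with $\mu\le g$ and, by Lemma 3, with $\mu<H+1$. So $\varepsilon\le2\min\{H+1,g\}$. ∎

## 3 Instance Optimality under Partial Feedback: Converse

We return to Example 1 and show that the Graves–Lai program is a lower bound at every horizon, even for a policy tailored to the instance. Let $\Delta_\theta(a)=\langle a,\theta\rangle-\min_b\langle b,\theta\rangle$. The argument is Le Cam's two-point method, as in the lower bounds of Foster et al. (2023).

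We use the Kiefer–Wolfowitz (1960) theorem: every finite spanning subset of $\mathbb R^d$ carries a distribution $\pi$ with $\max_a\|a\|^2_{V(\pi)^{-1}}\le d$.

**Theorem 2 (Lower bound on the local minimax regret).** *For $\theta\in\frac12\Theta$ and $0<S\le t$,*
$$\mathrm{GL}_S(\Delta_\theta)\le210\big(\mathcal R_t(\theta)+d\big).$$

*Proof.* Write $\Delta=\Delta_\theta$, so that $\Delta\le\frac12$. Averaging a Kiefer–Wolfowitz design with the uniform distribution gives $\pi$ of full support with $\|a\|^2_{V(\pi)^{-1}}\le2d$ for all $a$. If $S<160d$, taking $p=\pi$ gives $\mathrm{GL}_S(\Delta)\le S/2+4\sqrt{dS}\le131d$.

Otherwise put $s_1=S/32$ and $s=\lfloor s_1\rfloor-2d$, so that $s_1\le2s$. Fix a policy, and let $\bar R$ be its supremum in Definition 1. Let $\alpha$ be its vector of expected plays in $s$ rounds under $\theta$, plus $(s_1-s)\pi$. With $V=V(\alpha)$,
$$|\alpha|=s_1,\qquad\langle\alpha,\Delta\rangle\le\bar R+2d,\qquad\|c\|_{V^{-1}}\le1\quad(c\in\mathcal A).$$

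For distinct actions $a,b$, set $v=V^{-1}(b-a)/(4\|b-a\|_{V^{-1}})$. Then $\|v\|_V=\frac14$, so $\theta\pm v\in\Theta$. The Kullback–Leibler divergence of the $s$-round law under $\theta$ from that under $\theta\pm v$ is at most $\frac12\|v\|_V^2=\frac1{32}$. By Pinsker's inequality, both total variation distances are at most $\frac18$.

For every action $c$,
$$\Delta_{\theta+v}(c)+\Delta_{\theta-v}(c)\ge\langle c-a,\theta+v\rangle+\langle c-b,\theta-v\rangle\ge\chi_{ab},$$
where $\chi_{ab}=\frac14\|a-b\|_{V^{-1}}-\Delta(a)-\Delta(b)$. The laws under $\theta+v$ and $\theta-v$ have common mass at least $\frac34$, and gaps are nonnegative. Therefore $\frac34s\chi_{ab}\le2\bar R$.

Using $p=\alpha/s_1$ in (3), together with (2), gives
$$\mathrm{GL}_S(\Delta)=32\,\kappa\big(s_1\Delta,\sqrt{s_1/32}\big)\le32\Big(\bar R+2d+\tfrac{16}3\bar R\Big).$$
Now take the infimum over policies. ∎

Since $D_t/t=\Delta_{\bar\theta_t}$, Theorems 1 and 2 combine to give instance optimality.

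**Corollary 1.** *On every linear bandit sequence in $\frac12\Theta$,*
$$\mathbb E\,\mathrm{Reg}(\mathsf{LADDER})\le O\big(\log^8(Nn)\big)\Big(d+\max_{t\le n}\mathcal R_t(\bar\theta_t)\Big).$$

**Remark 2 (The final average is not enough).** Take two arms with gap $n^{-1/2}$ for $n/2$ rounds, followed by gap $\frac14$ in the same direction. For one of the two directions, any policy incurs regret $\Omega(\sqrt n)$ in the first half and cannot recover it. Yet the final average has a constant gap. So the maximum over prefixes cannot be replaced by its last term.

## 4 Instance-Optimal Guarantees in Specific Settings

Applying Theorem 1 only requires exhibiting a design for each $D_t$ separately. The proofs for this section are in Appendix A.

**Corollary 2 (Size of the lead).** *For linear bandits, let $\Gamma_t$ be the second smallest entry of $D_t$. Then*
$$H\le\max_{t\le n}\min\big\{12\sqrt{d\Lambda t},\ 96\,d\Lambda t/\Gamma_t\big\}.$$

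In particular, if $\Gamma_t\ge\Delta_0t$ for all $t\ge t_0$, the regret is $O(d\Lambda/\Delta_0+\sqrt{d\Lambda t_0})$. This extends the regime of Seldin and Slivkins (2014) to linear bandits. The full program can be much smaller: for the three-action example of Section 1 it gives $H=O(\Lambda)$, whatever the value of $\eta\in(0,\frac12]$.

For a general game and a gap vector $\Delta$, put $\mathrm{GL}^*(\Delta)=\sup_{s\le n}\mathrm{GL}_s(\Delta)$.

**Corollary 3 (Roughly linear deficits).** *Suppose that $\frac12t\Delta-W\le D_t\le2t\Delta+W$ in every coordinate, for all $t\le n$. Then*
$$H\le8\Lambda\,\mathrm{GL}^*(\Delta)+3W.$$
*If the outcomes are i.i.d. with mean gaps $\Delta$, the expected regret is $O(1+\Lambda\,\mathrm{GL}^*(\Delta))$.*

The first condition holds, with $W$ independent of $n$, for every sequence whose average losses converge and have a unique best action. It also tolerates linear amounts of corruption, as long as the deficits change by at most a factor of two. The second statement is a best-of-both-worlds theorem for every game satisfying our assumption. Note that $\mathrm{GL}^*$ includes short horizons, so it can exceed the asymptotic Graves–Lai constant.

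## 5 Conclusion

Up to polylogarithmic factors, an individual sequence is no harder than the stochastic problems given by its running averages, and this holds together with any worst-case guarantee. Ski rental remains the underlying problem under partial feedback, with exploration as the good being bought.

Some questions remain. We have not optimized the exponent eight or the very large constant in $\Lambda$. The algorithm solves a convex program in $O(N)$ variables per attempt, so exponentially large action sets need further ideas. The guarantee is in expectation, and the converse is proved only for linear bandits. It would also be interesting to replace the worst-case variance in (1) by the variance along the realized sequence, which would bring contextual problems within reach.

## A Omitted proofs from Section 4

Designs without full support are understood as limits of their mixtures with the uniform distribution.

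*Proof of Corollary 2.* Write $D=D_t$, $\Gamma=\Gamma_t$ and $r=\sqrt{\Lambda t}$, and let $a^*$ be a leader. Put
$$b=(8r\sqrt d-\Gamma)^+,\qquad E(a)=D(a)+b,\qquad K=\frac{32dr^2}{\Gamma+b}.$$
Let $\pi$ be a Kiefer–Wolfowitz design for the vectors $a/\sqrt{E(a)}$, $a\ne a^*$, within their span. Set $p(a)=K\pi(a)/E(a)$ for $a\ne a^*$. These masses sum to at most $\frac12$, and we put the rest on $a^*$.

Then $\langle p,D\rangle\le K$. Also $\|a^*\|^2_{V(p)^{-1}}\le2$, and $\|a\|^2_{V(p)^{-1}}\le dE(a)/K$ for $a\ne a^*$. So for every $a\ne a^*$, both $\sqrt2r\|a\|_{V(p)^{-1}}$ and $\sqrt2r\|a^*\|_{V(p)^{-1}}$ are at most $E(a)/4$. By (2), the maximum in (3) is at most $b$. Therefore
$$\kappa(D,r)\le K+b\le\min\{12r\sqrt d,\ 96dr^2/\Gamma\}.\qquad∎$$

*The three-action example.* The leader is $a^*=(1,0)$. The deficit of $(0,1)$ lies in $[t/100,t/4]$, and that of the third action is at least $\eta t/100$. For $t\ge2\cdot10^5\Lambda$, put mass $10^5\Lambda/t$ on $(0,1)$ and the rest on $a^*$. By (2), $\sqrt{\Lambda t}\,\sigma_p(a,a^*)\le D_t(a)$ for all $a$, and the design costs $O(\Lambda)$. For smaller $t$, the preceding proof gives $\kappa=O(\Lambda)$.

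*Proof of Corollary 3.* Comparing the two objectives in (3) for each design gives
$$\kappa\big(D_t,\sqrt{\Lambda t}\big)\le4\kappa\big(\tfrac12t\Delta,\sqrt{\Lambda t}\big)+3W=8\Lambda\,\mathrm{GL}_{t/(4\Lambda)}(\Delta)+3W.$$

For i.i.d. outcomes, each difference $\ell_t(a)-\ell_t(b)$ is bounded in absolute value by $\inf_p\sigma_p(a,b)$. By Hoeffding's inequality and a union bound, with probability at least $1-1/n$ we have, for all $a,b,t$,
$$\big|L_t(a)-L_t(b)-t\Delta(a)+t\Delta(b)\big|\le\sqrt{\lambda t}\inf_p\sigma_p(a,b)\le\tfrac t2\big(\Delta(a)+\Delta(b)\big)+W,$$
where $W=2\Lambda\,\mathrm{GL}^*(\Delta)$. The last step uses $\kappa(\frac12t\Delta,\sqrt{\Lambda t})\le W$.

Taking $b$ optimal gives the lower bound on $D_t(a)$, and maximizing over $b$ gives the upper bound. Apply Theorem 1 conditionally on the sequence, and bound the regret by $n$ on the exceptional event. ∎
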